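# A Short Proof of the Approximation Bound for Temporal Polynomial Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal polynomial graph neural networks (TPGNN) model a changing graph by polynomials in one fixed matrix. Their main guarantee, due to Liu et al., is a two-sided bound on the best achievable Frobenius error. It assumes that the $N\times N$ target matrices are symmetric and commute, that the fixed matrix is symmetric with distinct singular values, and that the polynomial order is at least $N-1$. The published proof passes through three lemmas and an auxiliary theorem. This paper derives the bound by completing one square, which gives the optimal polynomial and its exact error at the same time. The constants are unchanged, and distinct eigenvalues suffice in place of distinct singular values. If the fixed matrix also commutes with the targets, the error is zero, and both constants equal one when the same eigenbasis is used on both sides.

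## 1 Introduction

The dependence among the variables of a multivariate time series often changes over time. TPGNN [4] describes it by a polynomial in a fixed matrix $\mathbf A$, with new coefficients at each time step. The main theorem of [4] bounds how closely such polynomials can match target graphs $\mathbf G^{(1)},\dots,\mathbf G^{(T)}$. It applies when all the matrices are symmetric, the targets commute, $\mathbf A$ has distinct singular values, and the order is at least $N-1$.

Two things make this theorem harder to verify than it needs to be. 1) Its proof splits the error into diagonal and off-diagonal parts and treats them separately. The constant matrix in the bound emerges only after a chain of trace identities and a second change of basis. 2) That constant matrix is defined inconsistently, and it can depend on a choice of eigenbasis that the statement leaves open.

We address both points by writing the polynomial in the eigenbasis of $\mathbf A$ and leaving each target in its own eigenbasis. The squared distance is then an explicit quadratic in the values of the polynomial, and the constant matrix appears when we complete the square. Our contributions are the following:

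- We prove the full theorem, under the assumptions above, from a single identity. The proof is self-contained apart from the spectral theorem for one symmetric matrix and Lagrange interpolation.
- We make the definition of the constants precise and show by examples why this is necessary. Under the same assumptions, the identity also gives a sharper two-sided bound for $N\ge2$.

## 2 Related Works

**Approximation Theory of TPGNN** The closest work is Appendix A.9 of Liu et al. [4], which contains the only earlier proof of the two-sided bound that we know of. Their Lemma 1 constructs a common eigenbasis, Lemma 2 splits the error, Theorem 2 estimates the off-diagonal part, and Lemma 3 removes the diagonal part by interpolation. Our proof shares with theirs the common eigenbasis, the interpolation and the final Rayleigh-quotient estimate. The quadratic form we use also occurs in their Equation 24. We replace the splitting and the whole calculation that follows it, their Equations 14–24, by one line. Jin et al. [3] study a different question, the expressive power of spectral-temporal networks, also under a distinct-eigenvalue condition.

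**Polynomial Graph Filters** The zero-error case is classical. Sandryhaila and Moura [5] identify shift-invariant graph filters with polynomials in the shift, under a nondegeneracy condition. Segarra et al. [7, Propositions 1 and 2] give conditions for exact implementation of a linear operator by a polynomial filter, and a pseudoinverse formula for the Frobenius-optimal coefficients. Those two propositions do not give the two-sided bound.

**Distances Between Symmetric Matrices** Expressing a Frobenius distance through squared inner products of eigenvectors is the opening step of the proof of the Hoffman–Wielandt inequality [2], and we take that idea from there. Elsner [1] gives a short proof of that inequality for commuting tuples. The same matrix of squared inner products maps eigenvalues to diagonal entries in the work of Schur [6]. Hoffman and Wielandt fix both spectra and optimize over this matrix. We fix the matrix and optimize over one spectrum.

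## 3 The Framework of Temporal Polynomial Approximation

This section defines the error and the constants that bound it.

### 3.1 Problem Definition

Let $\mathbf A,\mathbf G^{(1)},\dots,\mathbf G^{(T)}\in\mathbb R^{N\times N}$, and write $\mathbb E_t=\frac1T\sum_{t=1}^T$. The model and its approximation error are

$$
\mathbf W^{(t)}=\sum_{k=0}^K a_k^{(t)}\mathbf A^k,
\qquad
\mathrm e^{(1:T)}=\min_{\{a_k^{(t)}\}}\ \mathbb E_t\|\mathbf W^{(t)}-\mathbf G^{(t)}\|_F^2. \tag{1}
$$

The minimum is implicit in the statement of [4], whose proof uses the least-squares coefficients. We make two assumptions.

- **(H1)** All the matrices are symmetric, and the $\mathbf G^{(t)}$ commute with one another.
- **(H2)** $\mathbf A$ has $N$ distinct eigenvalues, and $K\ge N-1$.

The hypotheses of [4] imply these, because the singular values of a symmetric matrix are the absolute values of its eigenvalues. In [4] the targets are normalized Laplacians, a property we do not need.

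### 3.2 Represent the Matrices in Their Own Eigenbases

Choose orthonormal bases $(\mathbf u_i)$ and $(\mathbf v_j)$ of $\mathbb R^N$ such that

$$
\mathbf A=\sum_i\alpha_i\mathbf u_i\mathbf u_i^\top,
\qquad
\mathbf G^{(t)}=\sum_j\sigma_j^{(t)}\mathbf v_j\mathbf v_j^\top\quad\text{for all }t. \tag{2}
$$

Such bases exist under (H1), as Lemma 1 in the appendix shows. Define

$$
\mathbf D_{ij}=(\mathbf u_i^\top\mathbf v_j)^2,\qquad \mathbf M=\mathbf D^\top\mathbf D, \tag{3}
$$

and let $\lambda_{min},\lambda_{max}$ be the extreme eigenvalues of $\mathbf M$.

These are the constants of [4]. In the notation used there, the two bases are the columns of $\mathbf P(\mathbf A)$ and $\mathbf P(\mathbf G)$, the matrix $\mathbf D$ is $\mathbf D_{AG}$, and $\mathbf M=\sum_k\mathbf d_k\mathbf d_k^\top$ for the rows $\mathbf d_k$ of $\mathbf D$. Using columns instead gives $\mathbf D\mathbf D^\top$, which has the same eigenvalues. The statement of Theorem 2 in [4] prints $\mathbf P(\mathbf A)^\top\mathbf G$ where its proof uses $\mathbf P(\mathbf A)^\top\mathbf P(\mathbf G)$. We follow the proof, since the printed version makes the bound false (Section 5).

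## 4 Theoretical Properties of TPGNN

**The optimal error is a quadratic form in the target spectra.** Under (H1) and (H2), the least error at step $t$ equals $\boldsymbol\sigma^{(t)\top}(\mathbf I-\mathbf M)\boldsymbol\sigma^{(t)}$. This gives the main theorem of [4]. Its formal statement and complete proof are in Appendix A.1.

**Theorem 1.** *Assume (H1) and (H2). For every choice of bases in Equation 2, we have $\lambda_{min},\lambda_{max}\in[0,1]$ and*

$$
(1-\lambda_{max})\,\mathbb E_t\|\mathbf G^{(t)}\|_F^2\ \le\ \mathrm e^{(1:T)}\ \le\ (1-\lambda_{min})\,\mathbb E_t\|\mathbf G^{(t)}\|_F^2. \tag{4}
$$

*If $\mathbf A$ also commutes with every $\mathbf G^{(t)}$, then $\mathrm e^{(1:T)}=0$. In that case one may take $\mathbf v_i=\mathbf u_i$, which gives $\lambda_{min}=\lambda_{max}=1$.*

The choice of basis in the last sentence is left implicit in [4], but it cannot be dropped (Section 5). In addition, $\lambda_{max}$ always equals one, so the lower bound in Equation 4 is always zero. Corollary 1 in the appendix gives a lower bound that can be positive.

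## 5 Examples

We take $N=2$ and $T=K=1$, and write $\mathbf J$ for the all-ones matrix. In the convention of [4], with self-loops counted in the degrees, $\mathbf I$ is the normalized Laplacian of the edgeless graph and $\mathbf J/2$ is that of a single edge.

**The choice of basis.** Let $\mathbf A=(\mathbf I+\mathbf J)/3$, with eigenvalues $1,\frac13$ and eigenvectors $(1,\pm1)^\top/\sqrt2$. Let $\mathbf G=\mathbf I$, and take $(\mathbf v_j)$ to be the standard basis. Then $\mathbf D=\mathbf M=\mathbf J/2$ and $\lambda_{min}=0$, although $\mathbf A$ commutes with $\mathbf G$. Thus commutation does not force $\lambda_{min}=1$ for an arbitrary basis.

**The definition of the constant matrix.** Keep this $\mathbf A$ and let $\mathbf G=\mathbf J/2=(3\mathbf A-\mathbf I)/2$, so the error is zero. Squaring the entries of $\mathbf P(\mathbf A)^\top\mathbf G$ gives the rows $(\frac12,\frac12)$ and $(0,0)$. This definition would yield $\lambda_{max}=\frac12$ and the false lower bound $\frac12$.

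**A nonzero error.** Let $\mathbf A=\operatorname{diag}(1,2)$ and $\mathbf G=\mathbf J/2$. Polynomials in $\mathbf A$ match the diagonal of $\mathbf G$ and miss its two off-diagonal entries, so the error is $\frac12$. Here $\mathbf M=\mathbf J/2$. Equation 4 places the error in $[0,1]$, and both bounds of Corollary 1 equal $\frac12$.

## 6 Conclusion

Under (H1) and (H2), the approximation bound for TPGNN follows from completing one square. The same calculation identifies the optimal polynomial and its exact error.

**Limitations and future works** Like the original theorem, ours concerns a symmetric $\mathbf A$, freely chosen coefficients and order at least $N-1$. The implementation in [4] uses order two, generates its coefficients from timestamp embeddings, and builds $\mathbf A$ with a softmax that need not preserve symmetry. Guarantees for that trained model would require further work.

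## References

[1] ELSNER, L. A note on the Hoffman–Wielandt theorem. *Linear Algebra and its Applications 182* (1993), 235–237.

[2] HOFFMAN, A. J., AND WIELANDT, H. W. The variation of the spectrum of a normal matrix. *Duke Mathematical Journal 20* (1953), 37–39.

[3] JIN, M., SHI, G., LI, Y.-F., XIONG, B., ZHOU, T., SALIM, F. D., ZHAO, L., WU, L., WEN, Q., AND PAN, S. Towards expressive spectral-temporal graph neural networks for time series forecasting. *arXiv preprint arXiv:2305.06587* (2023).

[4] LIU, Y., LIU, Q., ZHANG, J.-W., FENG, H., WANG, Z., ZHOU, Z., AND CHEN, W. Multivariate time-series forecasting with temporal polynomial graph neural networks. In *NeurIPS* (2022).

[5] SANDRYHAILA, A., AND MOURA, J. M. F. Discrete signal processing on graphs. *IEEE Transactions on Signal Processing 61* (2013), 1644–1656.

[6] SCHUR, I. Über eine Klasse von Mittelbildungen mit Anwendungen auf die Determinantentheorie. *Sitzungsberichte der Berliner Mathematischen Gesellschaft 22* (1923), 9–20.

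[7] SEGARRA, S., MARQUES, A. G., AND RIBEIRO, A. Optimal graph-filter design and applications to distributed linear network operators. *IEEE Transactions on Signal Processing 65* (2017), 4117–4131. arXiv:1510.03947.

## A Appendix

### A.1 Theoretical Analysis

We write $|\cdot|$ for the Euclidean norm. The following standard lemma serves only to show that the bases in Equation 2 exist.

**Lemma 1.** *Finitely many commuting symmetric operators on a finite-dimensional Euclidean space have a common orthonormal eigenbasis.*

**Proof.** Induct on the number of operators. With none, any orthonormal basis works. Otherwise, the space is the orthogonal sum of the eigenspaces of the first operator. The remaining operators commute with it, so they preserve each eigenspace. Apply the induction hypothesis in each eigenspace. ∎

**Theorem 2 (Formal statement of Theorem 1).** *Assume (H1) and (H2), and fix any bases as in Equation 2. Then*

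$$
\mathrm e^{(1:T)}=\mathbb E_t\big[\boldsymbol\sigma^{(t)\top}(\mathbf I-\mathbf M)\boldsymbol\sigma^{(t)}\big],
$$

*the eigenvalues of $\mathbf M$ lie in $[0,1]$, and Equation 4 holds. If $\mathbf A$ commutes with every $\mathbf G^{(t)}$, then $\mathrm e^{(1:T)}=0$, and $\mathbf v_i=\mathbf u_i$ is a valid choice in Equation 2 for which $\mathbf M=\mathbf I$.*

**Proof.** Let $\mathbf G=\sum_j\sigma_j\mathbf v_j\mathbf v_j^\top$ for any $\boldsymbol\sigma\in\mathbb R^N$. For a real polynomial $p$, put $x_i=p(\alpha_i)$, so that $p(\mathbf A)=\sum_i x_i\mathbf u_i\mathbf u_i^\top$. The Frobenius inner product of $\mathbf u\mathbf u^\top$ and $\mathbf v\mathbf v^\top$ is $(\mathbf u^\top\mathbf v)^2$. Hence $\|p(\mathbf A)\|_F=|\mathbf x|$, $\|\mathbf G\|_F=|\boldsymbol\sigma|$, and

$$
\boxed{\ \|p(\mathbf A)-\mathbf G\|_F^2
=|\mathbf x|^2-2\,\mathbf x^\top\mathbf D\boldsymbol\sigma+|\boldsymbol\sigma|^2
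=|\mathbf x-\mathbf D\boldsymbol\sigma|^2+\boldsymbol\sigma^\top(\mathbf I-\mathbf M)\boldsymbol\sigma.\ } \tag{5}
$$

The $\alpha_i$ are distinct, so Lagrange interpolation gives a polynomial of degree at most $N-1\le K$ with $\mathbf x=\mathbf D\boldsymbol\sigma$. The least error is therefore $\boldsymbol\sigma^\top(\mathbf I-\mathbf M)\boldsymbol\sigma$.

This error is nonnegative for every $\boldsymbol\sigma$, so the eigenvalues of $\mathbf M=\mathbf D^\top\mathbf D$ lie in $[0,1]$. Expanding $\boldsymbol\sigma$ in an orthonormal eigenbasis of $\mathbf M$ places the error between $(1-\lambda_{max})\|\mathbf G\|_F^2$ and $(1-\lambda_{min})\|\mathbf G\|_F^2$. Taking $\mathbf G=\mathbf G^{(t)}$ and averaging over $t$ gives the formula for $\mathrm e^{(1:T)}$ and Equation 4.

If $\mathbf A$ commutes with every $\mathbf G^{(t)}$, then each $\mathbf G^{(t)}$ preserves the eigenspaces of $\mathbf A$, which are the lines $\mathbb R\mathbf u_i$. We may thus take $\mathbf v_i=\mathbf u_i$. Then $\mathbf D=\mathbf M=\mathbf I$, so $\mathrm e^{(1:T)}=0$. ∎

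**Review.** This completes the proof of the main theorem. Equation 5 uses neither part of (H2). For a lower order or repeated eigenvalues, the least error simply gains the squared distance from $\mathbf D\boldsymbol\sigma$ to the subspace $\{(p(\alpha_i))_i:\deg p\le K\}$. Commutation among the targets is used only to make $\mathbf M$ independent of $t$.

**Corollary 1.** *Assume (H1), (H2) and $N\ge2$. Then $\lambda_{max}=1$. Let $\lambda_2$ be the second largest eigenvalue of $\mathbf M$, counted with multiplicity, and put $\mathbf G_0^{(t)}=\mathbf G^{(t)}-\frac1N\operatorname{tr}(\mathbf G^{(t)})\,\mathbf I$. Then*

$$
(1-\lambda_2)\,\mathbb E_t\|\mathbf G_0^{(t)}\|_F^2\ \le\ \mathrm e^{(1:T)}\ \le\ (1-\lambda_{min})\,\mathbb E_t\|\mathbf G_0^{(t)}\|_F^2. \tag{6}
$$

**Proof.** Both bases are orthonormal, so every row and column of $\mathbf D$ sums to one. Hence $\mathbf M\mathbf 1=\mathbf 1$, and $\lambda_{max}=1$ by Theorem 2. Subtracting from $\boldsymbol\sigma^{(t)}$ its mean times $\mathbf 1$ therefore leaves $\boldsymbol\sigma^{(t)\top}(\mathbf I-\mathbf M)\boldsymbol\sigma^{(t)}$ unchanged. The centered vector has norm $\|\mathbf G_0^{(t)}\|_F$ and lies in $\mathbf 1^\perp$, where the eigenvalues of $\mathbf M$ lie in $[\lambda_{min},\lambda_2]$. Averaging over $t$ gives Equation 6. ∎
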